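# Globally guaranteed inference in topic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inferring the topic mixture of a document in latent Dirichlet allocation (LDA) is a nonconvex problem, and it is NP-hard in the worst case. Efficient methods are known to reach a stationary point, or to attain a fast statistical rate when the topic matrix is well conditioned. We introduce *Cover-and-Project Estimation (CPE)*, a polynomial-time algorithm with a global guarantee for **every** topic matrix. Consider a document of $N$ words generated by LDA with $K$ topics and a sparse prior, such as $\alpha=1/K$, and let $n=KN$. With high probability, CPE returns a mixture of $n^{o(1)}$ topics whose word distribution has squared Hellinger error $n^{o(1)}/N$. This yields a point within $n^{o(1)}$ of the global maximum of the MAP objective, and a mean-field distribution within $n^{o(1)}$ nats of the true posterior. The proof uses only the randomness of the mixture weights. The topics that occur in the document may be chosen by an adversary.

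## 1 Introduction

LDA (Blei et al., 2003) describes a document as a mixture of a few topics, and the same model is used for genetic data (Pritchard et al., 2000). Its basic computational task is to infer the mixture behind one document. The usual tools are variational Bayes (VB), its collapsed version (Teh et al., 2007), and Gibbs sampling (Griffiths and Steyvers, 2004).

Than and Doan (2015) asked for an inference method with guarantees on both quality and speed. Their algorithm OPE targets the maximum a posteriori (MAP) mixture, and their guarantee concerns convergence to a local maximum or stationary point. However, a local maximum can be worse than the global one by an amount proportional to the document length (Section 3.3), and exact maximization is NP-hard (Sontag and Roy, 2011). This leaves the following question. *For a document that comes from the model, can we efficiently get close to the global optimum without any assumption on the topics?*

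Our first contribution is a positive answer. Let $n=KN$ and suppose that the Dirichlet parameter satisfies $K\alpha\le n^{o(1)}$. CPE runs in fixed polynomial time and returns a mixture of at most $B=n^{o(1)}$ topics. Its log-likelihood is at most $B$ below that of the true mixture, and its squared Hellinger error is at most $B/N$ (Theorem 6). For $\alpha=1/K$, the setting of Than and Doan's experiments, and any fixed failure probability,
$$B=\exp\big(O((\log n)^{3/4}(\log\log n)^{1/4})\big).$$
The topics may be linearly dependent, nearly identical, or full of zeros. The rate $1/N$ cannot be improved even for two topics, so the exponent of $N$ is optimal whenever $K\le N^{O(1)}$.

Our second contribution is a set of quality bounds for the standard formulations of inference. We bound the gap to the global MAP value, the divergence of a VB distribution from the posterior, and the loss in predictive probability. The constants are large, and we make no claim about practical speed.

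ORGANIZATION: Section 2 discusses earlier work. Section 3 presents CPE, analyzes it, and compares it with other methods. Section 4 derives the bounds for MAP, VB and prediction. Section 5 concludes.

NOTATION: The topics $\beta_1,\dots,\beta_K$ are distributions on $V$ terms, and $\Delta_K$ is the unit simplex. We discard terms that have probability zero in every topic. Put $p_\theta=\sum_k\theta_k\beta_k$ and $\bar\beta_w=\max_k\beta_{kw}$. A topic attaining this maximum is a *best topic* for $w$. A document $d$ has counts $d_w$, length $N$, and log-likelihood $\ell(\theta)=\sum_w d_w\log p_\theta(w)$. We assume $K,N\ge2$ and write $n=KN$ and $L=\log n$. For a vector $a$, $|a|$ is its $\ell_1$ norm and $a(W)=\sum_{w\in W}a_w$. Inequalities, minima and positive parts of vectors are coordinatewise. For $a,b\ge0$, let $H^2(a,b)=\sum_w(\sqrt{a_w}-\sqrt{b_w})^2\le|a-b|$.

## 2 Related work

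The Thresholded Linear Inverse algorithm (TLI) of Arora et al. (2016) recovers a sparse mixture when the topic matrix has a small condition number. Bing et al. (2022) obtain sharp bounds for the maximum likelihood estimator (MLE) in terms of a condition number over a cone. Dalalyan and Sebbar (2017) study the MLE for components with bounded density ratios. They prove the Kullback–Leibler (KL) rate $\sqrt{(\log K)/N}$ in general, and the rate $(s\log K)/N$ for $s$-sparse mixtures under a compatibility condition. Searching over all sets of $s$ topics avoids such conditions, but takes time $K^{\Omega(s)}$.

In worst-case sparse least squares, conditioning is a real barrier. Under complexity assumptions, efficient algorithms with sparse output must pay for it (Zhang et al., 2014; Lin et al., 2026). The closest positive result is due to Chandrasekaran et al. (2025). They treat arbitrary designs with a uniformly random support, and obtain squared prediction error of order $N^{-1/2}$, up to factors polynomial in the sparsity and in logarithms. We need the order $N^{-1}$, a sparse nonnegative output, and logarithmic loss. The last requirement adds a difficulty of its own. The relevant norm weights term $w$ by $1/p_\theta(w)$, and these weights are unknown and can vary without bound.

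Several of our tools come from elsewhere. Removing a small subspace to improve conditioning appears in Kelner et al. (2023) and Chandrasekaran et al. (2025). Our reweighting follows Clarkson (1995), and our spreading of unit vectors is in the spirit of Forster (2002). We select topics by the exponential mechanism of McSherry and Talwar (2007). Adding noise to limit what an adaptive algorithm learns is the principle of adaptive data analysis (Dwork et al., 2015). Here we apply it to the hidden weights instead of the sample.

## 3 Posterior inference with CPE

A document is generated in two steps:

1. Draw $\theta^*\in\Delta_K$ from a prior. In LDA the prior is $\mathrm{Dirichlet}(\alpha)$.
2. Draw $N$ independent words from $p^*=p_{\theta^*}$.

We use only two properties of the prior. Let $s\ge1$ and $0<\delta\le1/10$.

**Definition.** A prior is *$(s,\delta)$-regular* if the following hold.

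- *Sparsity.* With probability at least $1-\delta$, at most $s$ coordinates of $\theta^*$ are at least $n^{-2}$.
- *Smoothness.* Given its support $I$, $\theta^*$ has a density $\pi_I(\theta)/\prod_{k\in I}\theta_k$ on the corresponding face. When $\pi_I$ is extended by $\pi_I(g)=\pi_I(g/|g|)$, the function $\log\pi_I(g)$ is $s$-Lipschitz in each $\log g_k$.

Lemma 1 shows that the LDA prior is regular with $s=6(1+K\alpha)L/\delta$.

### 3.1 Inference of topic mixtures

**Parameters.** Set
$$\lambda=\lceil100sL/\delta\rceil,\qquad r=\lceil(L/\log\lambda)^{1/4}\rceil,\qquad G=\lambda^{r^2},\qquad R=G^r,$$
so that $R^r=G^{r^2}\ge n$. If $N<R^{10}$, CPE picks a best topic for each word of the document and returns the uniform mixture of these topics. From now on assume $N\ge R^{10}$. Then $r\ge10$, and
$$1000sL\le\lambda,\qquad \lambda^{100}\le G,\qquad G^{10}\le R,\qquad R^{10}\le N,\qquad r^4\log\lambda\le16L. \tag{1}$$
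We use (1) freely to absorb lower-order factors. Put
$$\zeta=R^3/N,\qquad \tau=R^3/\sqrt N,\qquad \sigma_*=R^{25}/\sqrt N .$$

**Atoms.** The *atoms* $u_1,\dots,u_M$ are the vectors $2^l\beta_k$, for all $k$ and all integers $l$ with $1/n\le2^l\le1/\delta$. We have $|u_j|\le\lambda$, $3M\le n$ and $\sum_j|u_j|\le n$.

The algorithm draws an independent number $Z>0$ with density $(1+z)^{-2}$. For the analysis, let $g=Z\theta^*$ and write each positive $g_k$ as $c\,2^l$ with $c\in[1,2)$. Call the coordinate *large* if $2^l\ge1/n$. If all large coordinates have $2^l\le1/\delta$, they determine a set $S$ of *true atoms*, and
$$p:=\sum_{i\in S}c_iu_i\le Zp^*,\qquad c_i\in[1,2),\qquad |Zp^*-p|\le2/N. \tag{2}$$

**State.** CPE maintains weights $\mu_j>0$ on the atoms, a positive vector $q\in\mathbb R^V$, and a subspace $E$. Inner products and norms always refer to the current $q$:
$$\langle a,b\rangle=\sum_w a_wb_w/q_w .$$
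Let $P$ be the orthogonal projection onto $E^\perp$. Define
$$v_j=\min(u_j,q),\qquad x=\sum_{i\in S}c_iv_i .$$
Note that $\|v_j\|^2\le|u_j|\le\lambda$. Atom $j$ is *covered* if $|u_j-v_j|\le\zeta$. At noise level $\sigma$, it is *active* if $\|Pv_j\|>\sigma$, and we then write $a_j=Pv_j/\|Pv_j\|$.

CPE alternates two steps. PROJECT builds a small subspace that nearly contains every true $v_i$, which makes $x$ easy to estimate. COVER uses the estimate to lower $q$ towards $p$ while keeping the true atoms covered. In the end the norm is comparable to the Hellinger distance. Both steps are randomized so that the state reveals little about the weights $c_i$.

**Estimates.** The words are put in random order. To *estimate with group size $m$* a linear statistic with coefficients $\varphi_w$, take $\lambda$ groups of $m$ unused words, average $Z\varphi$ over each group, and take the median. All estimates in one step use the same groups.

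---

**Algorithm 1: CPE**

Draw $Z$. Set $\mu_j=1$ for all $j$, and $q=\sum_ju_j$. For stages $h=0,\dots,2r$:

1. Set $E=\{0\}$.
2. Run PROJECT$(\sigma)$ for $\sigma=\sigma_*G^{r^2},\ \sigma_*G^{r^2-1},\dots,\sigma_*$.
3. If $h<2r$, replace $q$ by the output of COVER.

Return the output of SPARSIFY.

**PROJECT$(\sigma)$**

- (P1) While some unit vector $a$ has $\sum_{j\text{ active}}\mu_j\langle a_j,a\rangle^2>|\mu|/R^{38}$, add a maximizer (a top eigenvector) to $E$.
- (P2) Let $J$ be the set of covered atoms with $\|Pv_j\|\le R^{18}\sigma$. Let $a$ range over the vectors $Pv_j$, $j\in J$, and an orthonormal basis of $E$. Estimate each $\langle a,x\rangle$, using $\varphi=a/q$ and group size $\lfloor N/R^4\rfloor$. By linear programming find $\hat c\ge0$ on $J$ with $|\hat c|\le2s$ such that, for $\hat x=\sum_j\hat c_jv_j$, each $\langle a,\hat x\rangle$ is within $\tau\|a\|$ of its estimate. If there is none, take $\hat c=0$.
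- (P3) Draw $y=P\hat x+\sigma\xi$, where $\xi$ is standard Gaussian for the current inner product. *Boost* each active $j$ with $|\langle a_j,y\rangle|>2\lambda\sigma$, by multiplying $\mu_j$ by $R$.

**COVER**

Set $b=q/R^2$ and $\zeta_l=\zeta G^{r^2-l}$. For levels $l=1,\dots,r^2$, perform the following draw until *stop* is drawn, but at most $G^2$ times, and then multiply $b$ by $\lambda$. After the last level return $b$.

- Let $W_j=\{w:u_j(w)>8b_w\}$. The *candidates* are the covered atoms with $u_j(W_j)>\zeta_l$.
- For each candidate compute an estimate $\hat p_j$ of $p(W_j)$ with group size $\lfloor N/G^4\rfloor$. Using the latest $\hat x$, give it the score
$$\rho_j=\min\{t_j(\hat x),\ \hat p_j/u_j(W_j)\},\qquad t_j(z)=\max\{t\in[0,1]:\|(tv_j-z)_+\|\le\sigma_*\}.$$
- Give candidate $j$ weight $\rho_j^{2\lambda}$, give *stop* weight $2^{-\lambda}$, and draw in proportion to the weights. If $j$ is drawn, add $u_j$ to $b$.

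**SPARSIFY**

1. By Carathéodory's theorem, replace the last $\hat c$ by $\tilde c\ge0$ on $J$ with at most $\dim E+1$ nonzero entries, preserving $|\hat c|$ and $(\mathrm{Id}-P)\hat x$.
2. Normalize $\tilde p=\sum_j\tilde c_ju_j$ to a topic mixture (use any single topic if $\tilde p=0$). Round it to $\tilde\theta\in\Delta_K$ with entries in $\frac1n\mathbb Z$, moving each entry by at most $1/n$ and keeping the zeros.
3. For each word $w$ of the document with $p_{\tilde\theta}(w)<\bar\beta_w/n$, mark a best topic. Add $n^{-2}$ to each marked coordinate of $\tilde\theta$, normalize, and return the result $\hat\theta$.

---

There are $T=(2r+1)(r^2+1)\le3r^3\le\lambda$ calls of PROJECT. There are at most $G^3$ draws in (P3) and COVER together, so the document has enough words. The running time is polynomial in $K$, $V$ and $N$, with an absolute exponent. We work with real arithmetic, and count eigenvector computations, linear programs and random draws as polynomial-time operations.

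### 3.2 Analysis

**Lemma 1.**

1. $\mathrm{Dirichlet}(\alpha)$ is $(s,\delta)$-regular for $s=6(1+K\alpha)L/\delta$.
2. For any $(s,\delta)$-regular prior, with probability at least $1-3\delta$ we have $\delta\le Z\le1/\delta$, $S$ is defined, and $|S|\le s$.
3. Condition on the support of $g$, on the exponents of its large coordinates, and on the values of the others. Then $c$ has a density on $[1,2)^S$ whose logarithm is $\lambda$-Lipschitz in each coordinate.

*Proof.* For the Dirichlet prior, $\pi_I(g)\propto\prod_k(g_k/|g|)^\alpha$. The derivative of its logarithm in $\log g_k$ is $\alpha-K\alpha g_k/|g|$, which gives smoothness. Next draw $n^2$ topics from $\theta^*$. By the Pólya urn, the expected number of distinct topics is at most
$$\sum_{0\le i<n^2}\frac{K\alpha}{K\alpha+i}\le1+K\alpha(1+2L).$$
A topic of weight at least $n^{-2}$ appears with probability at least $1/2$. Markov's inequality gives sparsity.

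For part 2, $\Pr(Z\notin[\delta,1/\delta])\le2\delta$. If $Z\le1/\delta$, every large coordinate has $\theta_k^*\ge\delta/n\ge n^{-2}$.

For part 3, given the support $I$, the density of $g$ is $\pi_I(g)\,|g|(1+|g|)^{-2}\prod_{k\in I}g_k^{-1}$. Its logarithm is $(s+2)$-Lipschitz in $\log g_k$, and hence in the corresponding $c_i$. ∎

We first study the *ideal run*. It omits (P2), uses $x$ in place of $\hat x$, and uses $p(W_j)$ in place of $\hat p_j$. Its *history* is the sequence of vectors $y$ and draws of COVER. The objects $q,E,\mu,b$, and the set of candidates, are functions of the history. In Lemmas 2 and 3 we condition as in Lemma 1(3), with $S$ defined and $|S|\le s$. We do not condition on $Z$.

**Lemma 2 (Covering).** Let $q_h$ be the vector $q$ in stage $h$ of the ideal run. With probability at least $1-\delta$, in every stage all true atoms are covered, and
$$q_h\le Rp+R^{-h}q_0+\eta_h\quad\text{for some }\eta_h\ge0\text{ with }|\eta_h|\le R^3\sigma_*^2. \tag{3}$$

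*Proof.* Except with probability $G^3(M+1)2^{-\lambda}\le\delta$, no candidate of score below $1/2$ is ever drawn, and *stop* is never drawn while some candidate has score 1. Assume this. The claims hold for $h=0$. Suppose they hold in stage $h$, and consider its call of COVER. A true atom that is a candidate has score 1, since $x\ge v_i$ and $p\ge u_i$.

*Covering the true atoms.* Use the potential
$$\Psi=\sum_wp_w\log_+(p_w/b_w).$$
We always have $b\ge R^{-4r}q_0$ and $p\le2q_0$, so each logarithm is at most $1+64L\le\lambda$. We show by induction that at the start of level $l$,
$$p(\{p>b\})\le4s\zeta_{l-1}. \tag{4}$$
For $l=1$ this follows from $\zeta_0\ge\lambda$. Given (4), the level starts with $\Psi\le\lambda^2G\zeta_l$.

A drawn atom $j$ has $p(W_j)\ge u_j(W_j)/2\ge4b(W_j)$. Hence at least half of the $p$-mass of $W_j$ lies on terms with $p\ge2b$. Adding $u_j$ multiplies $b$ by at least 9 on these terms, so $\Psi$ falls by at least $(\log2)\,p(W_j)/2\ge\zeta_l/6$. Thus at most $6\lambda^2G<G^2$ atoms are drawn, and the level ends with *stop*.

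At that moment no true atom is a candidate, so $u_i(W_i)\le\zeta_l$ for all $i\in S$. Therefore $p\le16sb+\eta$ for some $\eta\ge0$ with $|\eta|\le2s\zeta_l$. After $b$ is multiplied by $\lambda$, this gives $p\le b/2+\eta$. So $p\le2\eta$ wherever $p>b$, which is (4) for the next level. After the last level, $|(u_i-b)_+|\le\zeta$. The true atoms are therefore covered in stage $h+1$.

*The upper bound.* A drawn atom has $t_j(x)\ge1/2$, so $z=(v_j/2-x)_+$ satisfies $\|z\|\le\sigma_*$. Since $2z\le q_h/R^2+R^2z^2/q_h$ and $j$ is covered,
$$u_j\le2p+q_h/R^2+\eta,\qquad |\eta|\le R^2\sigma_*^2+\zeta\le2R^2\sigma_*^2 .$$
Fewer than $G^3$ atoms are drawn, and the multiplications by $\lambda$ amount to a factor $\lambda^{r^2}=G$. As $4G^4\le R$,
$$q_{h+1}\le\tfrac R2\,p+q_h/R+\eta',\qquad|\eta'|\le\tfrac12R^3\sigma_*^2 .$$
This gives (3) for $h+1$. ∎

The next lemma is the only place where the randomness of the weights matters. A true atom could be invisible in $y$ because the other true atoms cancel it. Such cancellation confines $c_i$ to a short interval. We show that this stays unlikely even though $P$ and $q$ are chosen adaptively.

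**Lemma 3 (Projection).** Always $\dim E<R^{39}$. In the ideal run, with probability at least $1-2\delta$, after (P1) in every call of PROJECT$(\sigma)$,
$$\|Pv_i\|\le R^{18}\sigma\qquad\text{for all }i\in S. \tag{5}$$

*Proof.* During (P1), consider
$$\sum_{j\text{ active}}\mu_j\big(1+\log(\|Pv_j\|^2/\sigma^2)\big),$$
which lies between 0 and $\lambda|\mu|$. The added vector $a$ lies in $E^\perp$. Adding it multiplies $\|Pv_j\|^2$ by $1-\langle a_j,a\rangle^2$. The term of $j$ therefore falls by at least $\mu_j\langle a_j,a\rangle^2$, whether or not $j$ stays active. So one call adds at most $\lambda R^{38}$ vectors, which proves the first claim.

Number the calls $t=1,\dots,T$ across all stages. Except with probability $2MTe^{-\lambda^2/2}\le\delta$, in every call
$$|\langle Pv_j,\xi\rangle|\le\lambda\|Pv_j\|\quad\text{for all }j. \tag{6}$$
Fix $i\in S$. Let $\nu_t$ be the value of $\|Pv_i\|/\sigma$ after (P1) in call $t$, and let
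$$\kappa_t=R+\nu_1+\dots+\nu_t .$$
Both are determined before $y$ is drawn in call $t$. In the first call of a stage, $\nu_t\le1$. In the other calls $\nu_t\le G\nu_{t-1}$, because $E$ only grows. Hence always $\kappa_t\le2G\kappa_{t-1}$. Call $t$ a *jump* for $i$ if $\nu_t\ge\lambda^4\kappa_{t-1}$. If $t$ is not a jump, then $\kappa_t\le\lambda^5\kappa_{t-1}$.

*Step 1: the history does not determine $c_i$ precisely.* Change $c_i$ by $z$ within $[1,2)$, keeping the history fixed. Every coordinate of $p$ and $x$ changes by a factor between $e^{-|z|}$ and $e^{|z|}$. If $x'\ge\gamma x$ with $0<\gamma\le1$, then $(\gamma tv_j-x')_+\le\gamma(tv_j-x)_+$, so $t_j(x')\ge\gamma t_j(x)$. Thus each score changes by a factor in the same range. The log-probability of each draw of COVER is therefore $4\lambda$-Lipschitz in $c_i$.

Condition on the other weights and on the history before the draw in call $t$. The conditional density of $c_i$ has the form
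$$F(c_i)\propto\exp\Big(\psi(c_i)-\sum_{t'<t}\frac{\|y-Px\|^2}{2\sigma^2}\Big).$$
Each summand uses the objects of call $t'$, and $x$ is affine in $c_i$. The function $\psi$ collects the prior and the draws of COVER. Its Lipschitz constant is at most $\lambda+4\lambda G^3\le R$.

Call a value of $c_i$ *typical* if the implied noises $\xi=(y-Px)/\sigma$ satisfy (6) in all calls $t'<t$. Write $\kappa=\kappa_{t-1}$. For typical $c_i$, expanding the squares gives
$$\log F(c_i+z)-\log F(c_i)\ \ge\ -R|z|-\lambda|z|\sum_{t'<t}\nu_{t'}-\frac{z^2}2\sum_{t'<t}\nu_{t'}^2\ \ge\ -\lambda\kappa|z|-\frac{\kappa^2z^2}2 .$$
This is at least $-2$ for $|z|\le1/(\lambda\kappa)$. An interval of that length, on one side of $c_i$, lies in $[1,2)$. Since $F$ integrates to 1,
$$F(c_i)\le e^2\lambda\kappa\quad\text{at every typical }c_i. \tag{7}$$

*Step 2: jumps cause boosts.* Suppose that $t$ is a jump for $i$. Then $i$ is active, and $\langle a_i,Px\rangle$ is affine in $c_i$ with slope $\nu_t\sigma$. The inequality $|\langle a_i,Px\rangle|\le3\lambda\sigma$ thus confines $c_i$ to an interval of length $6\lambda/\nu_t$. By (7), the probability that $c_i$ is typical and lies in this interval is at most $45/\lambda^2$. Summing over $i$ and $t$ gives $45sT/\lambda^2\le\delta$.

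So with probability at least $1-2\delta$, (6) holds throughout and $|\langle a_i,Px\rangle|>3\lambda\sigma$ at every jump. On this event each true atom is boosted at each of its jumps.

*Step 3: there are few boosts.* On the same event we prove by induction that $|\mu|\le(1+1/R)^{t-1}M$ before call $t$, and that (5) holds in call $t$. The bound on $|\mu|$ gives $\mu_i\le3M\le R^r$. So $i$ has been boosted at most $r$ times, and it has at most $r+1$ jumps up to and including $t$. Hence
$$\nu_t\le\kappa_t\le R\,\lambda^{5T}(2G)^{r+1}\le R\cdot R^{15}\cdot R^2,$$
which is (5). It follows that $\|Px\|\le2sR^{18}\sigma$. By (6), any boosted atom $j$ has $|\langle a_j,Px\rangle|>\lambda\sigma$. The stopping rule of (P1) then bounds the total weight of the boosted atoms by
$$\frac{|\mu|\,\|Px\|^2}{R^{38}\lambda^2\sigma^2}\le\frac{|\mu|}{R^2}.$$
So the call multiplies $|\mu|$ by at most $1+1/R$, which completes the induction. ∎

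**Lemma 4 (Sampling).** Fix $g$ satisfying the conclusions of Lemma 1(2). The real and ideal runs can be coupled so that the following holds except with probability $\delta$. If the ideal run satisfies the conclusions of Lemmas 2 and 3, then the runs have the same history, and $\|\hat x-x\|\le\sigma/R$ in every call of PROJECT$(\sigma)$.

*Proof.* We start with the accuracy of one estimate. Let $0\le z\le Zp^*$ and suppose $m|Zp^*-z|\le Z/10$. Declare an occurrence of $w$ clean with probability $z_w/(Zp_w^*)$. A group consists of clean words with probability at least $0.9$. The group average of $Z\varphi\cdot1_{\rm clean}$ has mean $\sum_wz_w\varphi_w$ and variance at most $Z\sum_wz_w\varphi_w^2/m$. By the inequalities of Chebyshev and Hoeffding, except with probability $e^{-\lambda/6}$, the median is within
$$\Big(10Z\sum_wz_w\varphi_w^2/m\Big)^{1/2} \tag{8}$$
of that mean. Each step uses fresh words and at most $2M$ estimates, since $E$ lies in the span of the $v_j$.

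Suppose that the histories agree so far, that the true atoms are covered and satisfy (5), and that all estimates obey (8). We bound the total variation distance between the next draws of the two runs.

*A call of PROJECT.* Apply (8) with $z=x$. This is allowed because $|Zp^*-x|\le3s\zeta$ and $Z\ge\delta$. Since $x\le2sq$, the estimate of $\langle a,x\rangle$ has error at most $\tau\|a\|$. Hence $c$ is feasible in (P2), and
$$\|P(\hat x-x)\|^2=\sum_{j\in J}(\hat c_j-c_j)\langle Pv_j,\hat x-x\rangle\le8s\tau R^{18}\sigma,$$
$$\|(\mathrm{Id}-P)(\hat x-x)\|^2\le4\tau^2R^{39}.$$
As $\sigma\ge R^{22}\tau$, we obtain $\|\hat x-x\|\le\sigma/R$. The two Gaussian draws are therefore within $1/R$ in total variation.

*A draw of COVER.* Here $\|\hat x-x\|\le\sigma_*/R$, and both vectors are nonnegative. If $t$ is feasible in the definition of $t_j$ for one of them, then $t/(1+1/R)$ is feasible for the other. So $|t_j(\hat x)-t_j(x)|\le1/R$.

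Let $\gamma=p(W_j)/u_j(W_j)$. Apply (8) with $z=Zp^*$, and use (2) and $u_j(W_j)>\zeta$. This gives
$$|\hat p_j/u_j(W_j)-\gamma|\le\sqrt{20\lambda G^4(\gamma+1)/R^3}+2/R^3\le\sqrt{\gamma+1}/(2R).$$
If $\gamma\le3$, the error is at most $1/R$. Otherwise both ratios exceed 1. In either case the real and ideal scores differ by at most $1/R$.

For ideal scores at least $1/3$, the weights differ by a relative error of at most $12\lambda/R$. Every other candidate has weight at most $4^{-\lambda}$ in both runs, while the total weight is at least $2^{-\lambda}$. The total variation distance is thus at most $12\lambda/R+M2^{-\lambda}\le13\lambda/R$.

Couple each pair of draws optimally. The total failure probability is at most $G^3(2Me^{-\lambda/6}+13\lambda/R)\le\delta$. ∎

The last lemma is a standard type of comparison (see Wong and Shen, 1995).

**Lemma 5.** If $p^*$ and $p'$ are distributions with $p^*\le e^bp'$ for some number $b\ge2$, then
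$$\mathbb E_{p^*}(p^*/p')^{1/b}\le1+9H^2(p^*,p'),\qquad \mathrm{KL}(p^*\|p')\le9bH^2(p^*,p').$$

*Proof.* Put $z=\sqrt{p'/p^*}\ge e^{-b/2}$ and $a=2/b\le1$. Then $z^{-a}\le1+a(1-z)+8(1-z)^2$. For $z\ge1/2$ this follows from Taylor's theorem. For $z<1/2$ the left side is at most $e$ and the right side is at least 3. Now use $\mathbb E(1-z)=H^2/2$ and $\mathbb E(1-z)^2\le H^2$. Jensen's inequality gives the second claim. ∎

**Theorem 6 (Global guarantee).** There is an absolute constant $C$ with the following property. Let the topic matrix and $N\ge2$ be arbitrary, let the prior be $(s,\delta)$-regular, and put
$$B=\exp\big(C\,L^{3/4}\log^{1/4}(sL/\delta)\big).$$
CPE runs in time polynomial in $K$, $V$ and $N$. With probability at least $1-8\delta$ over $\theta^*$, the document and the algorithm, its output satisfies:

1. $\hat\theta$ has at most $B$ nonzero entries;
2. $H^2(p_{\hat\theta},p^*)\le B/N$;
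3. $\ell(\hat\theta)\ge\ell(\theta^*)-B$.

*Proof.* By the definition of $r$, we have $\min(\log R,L)\le8L^{3/4}\log^{1/4}\lambda$. If $N<R^{10}$, the output has at most $N$ topics and gives each word $w$ of the document probability at least $p_w^*/N$. All three claims then hold with the bound $2N^2\le\min(R^{21},n^3)$.

Now let $N\ge R^{10}$. We prove the claims with the bound $R^{92}$. The conclusions of Lemmas 1(2), 2, 3 and 4 hold together with probability at least $1-7\delta$. Assume them, and consider the last stage.

*Hellinger error.* Let $\tilde x=\sum_j\tilde c_jv_j$. Its component in $E$ equals that of $\hat x$. Both $\|P\tilde x\|$ and $\|Px\|$ are at most $2sR^{18}\sigma_*$. Hence
$$\|\tilde x-x\|^2\le(R^{19}\sigma_*)^2=R^{88}/N .$$
By (3), together with $|p-x|\le2s\zeta$ and $R^{-2r}|q_0|\le1/n$, we have $q\le Rx+\eta$ with $\eta\ge0$ and $|\eta|\le2R^{53}/N$.

On a term with $q\le2Rx$,
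$$(\sqrt{\tilde x}-\sqrt x)^2\le(\tilde x-x)^2/x\le2R(\tilde x-x)^2/q .$$
On any other term $q\le2\eta$, and
$$(\sqrt{\tilde x}-\sqrt x)^2\le|\tilde x-x|\le(\tilde x-x)^2/q+2\eta .$$
Summing gives $H^2(\tilde x,x)\le3R^{89}/N$. The atoms of $J$ are covered, so $|\tilde p-\tilde x|\le2s\zeta$. Also $|x-Zp^*|\le3s\zeta$. By the triangle inequality for $H$, we get $H^2(\tilde p,Zp^*)\le10R^{89}/N$.

Dividing by $Z$ costs a factor of at most $1/\delta$. Normalizing costs a factor of at most 4. Rounding moves the distribution by at most $1/N$ in $\ell_1$. Therefore
$$H^2(p_{\tilde\theta},p^*)\le\varepsilon:=R^{90}/N .$$

*Likelihood.* Since $\tilde\theta$ depends on the document, we use a union bound. Fix $\theta^*$. Let $\mathcal N$ be the set of $\theta\in\Delta_K$ that have entries in $\frac1n\mathbb Z$, at most $R^{39}$ nonzero entries, and $H^2(p_\theta,p^*)\le\varepsilon$. It has at most $\exp(3LR^{39})$ elements, and $\tilde\theta\in\mathcal N$. For $\theta\in\mathcal N$ define
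$$p'=\frac{p_\theta+n^{-2}\bar\beta}{1+n^{-2}|\bar\beta|},\qquad W=\{w:p_\theta(w)<\bar\beta_w/n\}.$$
Then $p^*\le n^3p'$ and $H^2(p^*,p')\le3\varepsilon$. By Lemma 5 with $b=3L$ and Markov's inequality, except with probability $\exp(-R^{90})$,
$$\sum_wd_w\log(p_w^*/p'_w)\le3L(27N\varepsilon+R^{90})\le R^{91}. \tag{9}$$
Moreover $p_\theta(W)\le1/N$, so $p^*(W)\le2/N+2\varepsilon\le4\varepsilon$. Thus $\mathbb E\,e^{d(W)}\le e^{8N\varepsilon}$, and $d(W)\le9R^{90}$ except with probability $\exp(-R^{90})$. With probability at least $1-\delta$, both bounds hold for all $\theta\in\mathcal N$.

Apply them to $\tilde\theta$. At most $9R^{90}$ topics are marked, which proves claim 1. We have $|\hat\theta-\tilde\theta|\le2/n$, which proves claim 2. Finally, every word of the document has $p_{\hat\theta}(w)\ge p'_w/(1+1/n)^2$. Outside $W$ this follows from the definition of $W$, and inside $W$ from the marked topic. Together with (9), this proves claim 3. ∎

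### 3.3 Comparison with existing inference methods

**Table 1.** Guarantees of polynomial-time methods for $s$-sparse mixtures. The last row takes $s/\delta=n^{o(1)}$.

| Method | Assumption on topics | Assumption on weights | Guarantee |
|---|---|---|---|
| OPE | none | none | local maximum or stationary point |
| TLI | small condition number | none | $\ell_1$ error $\tilde O(s/\sqrt N)$ |
| MLE | bounded ratios | none | KL error $O(\sqrt{(\log K)/N})$ |
| MLE | bounded ratios, compatibility | none | KL error $O((s\log K)/N)$ |
| CPE | none | smooth prior | KL error $n^{o(1)}/N$, global MAP gap $n^{o(1)}$ |

The difference between local and global guarantees is visible in a small example. Take $K=V=2$, $\beta_1=(3/4,1/4)$, $\beta_2=(1/4,3/4)$ and $\alpha=1/2$, and restrict the weights to be at least $n^{-5}$. The derivative of $\ell$ along the feasible segment is at most $2N$ in absolute value. At either end the derivative of the log-prior points outwards and has order $n^5$. Both ends are therefore strict local maxima of the MAP objective. Their values differ by about $|d_1-d_2|\log3$, which is typically of order $N$.

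### 3.4 Extension to other priors

Theorem 6 puts no condition on the distribution of the support. In particular it gives a smoothed guarantee in the sense of Spielman and Teng (2004). Let an adversary choose the topics and an $s$-sparse mixture $\theta^0$. Multiply each nonzero weight by $e^{Y_k/s}$, with independent standard Laplace variables $Y_k$, and normalize. If $\Phi$ is the density of $\log\theta^0+Y/s$ on the support $I$, then
$$\pi_I(g)=\int\Phi(\log g+t\mathbf 1)\,dt .$$
Its logarithm is $s$-Lipschitz in each $\log g_k$, so this prior is regular. Hence, for mixtures of $n^{o(1)}$ topics, a relative perturbation of size $n^{-o(1)}$ suffices to give $B=n^{o(1)}$.

## 4 Guarantees for MAP, variational Bayes and prediction

Throughout this section the document is generated as in Theorem 6. The parameter $\alpha$ used for inference need not match the prior that generated $\theta^*$.

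### 4.1 Global MAP estimation

Than and Doan (2015) maximize
$$f(\theta)=\ell(\theta)+(\alpha-1)\sum_k\log\theta_k\qquad\text{over}\qquad\overline\Delta_K=\{\theta\in\Delta_K:\theta\ge\epsilon\},$$
where $\epsilon>0$ is a small cutoff. Put $\theta^+=(1-K\epsilon)\hat\theta+\epsilon\mathbf 1$.

**Theorem 7.** Let $\alpha\le1/2$ and $\epsilon\le n^{-5}$. With probability at least $1-9\delta$,
$$f(\theta^+)\ \ge\ \max_{\overline\Delta_K}f-2B\log(1/\epsilon).$$

*Proof.* With $f_0=(1-\alpha)K\log(1/\epsilon)$, we have
$$f(\theta)=f_0+\ell(\theta)-(1-\alpha)\sum_k\log(\theta_k/\epsilon).$$
Theorem 6 gives $f(\theta^+)\ge f_0+\ell(\theta^*)-B-1-B\log(1/\epsilon)$.

For the upper bound, round any $\theta\in\overline\Delta_K$ up to $m/n$, where $m_k=\lceil n\theta_k\rceil\in\{1,\dots,n\}$. Then $|m/n|\le1+1/N$. If $m_k\ge2$, then $(\theta_k/\epsilon)^{\alpha-1}\le n^{-2}$. Hence
$$\max_\theta e^{f(\theta)-f_0-\ell(\theta^*)}\le\sum_m e^{\ell(m/n)-\ell(\theta^*)}\,n^{-2\#\{k:\,m_k\ge2\}},$$
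where the sum runs over all such $m$. Given $\theta^*$, each likelihood ratio has expectation at most $(1+1/N)^N\le e$. The sum therefore has expectation at most $e(1+1/n)^K\le e^2$. By Markov's inequality, $\max f\le f_0+\ell(\theta^*)+2+\log(1/\delta)$ with probability at least $1-\delta$. Since $\log(1/\delta)\le B$, the claim follows. ∎

### 4.2 Variational Bayes

Put $\phi_{wk}=\hat\theta_k\beta_{kw}/p_{\hat\theta}(w)$ and $m_k=\sum_wd_w\phi_{wk}$. Let $Q$ be the mean-field distribution in which $\theta\sim\mathrm{Dirichlet}(\alpha+m)$ and each occurrence of $w$ independently takes its topic from $\phi_w$.

**Theorem 8.** Let $\alpha\le1$. With probability at least $1-9\delta$,
$$\mathrm{KL}\big(Q\,\|\,\Pr(\theta,z\mid d,\beta,\alpha)\big)=O\big((B+K\alpha)\log(n/\alpha)\big).$$
Equivalently, the evidence lower bound (ELBO) of $Q$ is within this amount of the log marginal likelihood of the word sequence.

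*Proof.* The factor of $Q$ for $\theta$ is proportional to the prior times $\prod_k\theta_k^{m_k}$. So
$$\mathrm{ELBO}(Q)=\ell(\hat\theta)+\log\mathbb E_{\theta\sim\mathrm{Dirichlet}(\alpha)}\prod_{k:\hat\theta_k>0}(\theta_k/\hat\theta_k)^{m_k}.$$
Write $\theta=X/|X|$ with independent $X_k\sim\mathrm{Gamma}(\alpha)$. Consider the event that $X_k\in[\hat\theta_k,\hat\theta_k+1/(2n)]$ on the support of $\hat\theta$, and that the other $X_k$ sum to at most $1/(2N)$. On this event $\theta\ge\hat\theta/(1+1/N)$, so the product is at least $1/e$.

The $\mathrm{Gamma}(\alpha)$ density is at least $\alpha/15$ on $(0,2]$. Also $\Pr(\mathrm{Gamma}(A)\le t)\ge e^{-t}(t/(A+1))^A$. The event therefore has probability at least
$$(\alpha/(30n))^B\,e^{-1}\,\big(2N(K\alpha+1)\big)^{-K\alpha}.$$
By Theorem 6, $\mathrm{ELBO}(Q)\ge\ell(\theta^*)-O((B+K\alpha)\log(n/\alpha))$.

Given $\theta^*$, the ratio of the marginal likelihood to $e^{\ell(\theta^*)}$ has expectation at most 1. So the log marginal likelihood is at most $\ell(\theta^*)+\log(1/\delta)$ with probability at least $1-\delta$. Subtracting proves the claim. ∎

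Coordinate ascent never decreases the ELBO. Hence ordinary VB, started at $Q$, keeps this bound at every iteration.

### 4.3 Prediction and recovery

**Corollary 9.** The following hold on the event of Theorem 6.

1. For $\epsilon=n^{-5}$, $\mathrm{KL}(p^*\|p_{\theta^+})=O(BL/N)$. This is the loss in expected log predictive probability, relative to knowing $\theta^*$.
2. Suppose that $\theta^*$ has at most $s$ entries of size at least $n^{-2}$. If $|z|\le\chi\,|\sum_kz_k\beta_k|$ for all $z\in\mathbb R^K$ with at most $B+s$ nonzero entries, then $|\hat\theta-\theta^*|=O(\chi\sqrt{B/N})$.

*Proof.* We have $p^*\le p_{\theta^+}/\epsilon$ and $H^2(p^*,p_{\theta^+})\le3B/N$, so Lemma 5 gives part 1. For part 2, delete the entries of $\theta^*$ below $n^{-2}$, whose total is at most $1/n$. Then apply the hypothesis, using $|p_{\hat\theta}-p^*|\le2H(p_{\hat\theta},p^*)$. ∎

The hypothesis in part 2 only asks that sparse mixtures be distinguishable from one another. It involves no dense vectors, unlike the conditions used for TLI and the MLE.

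## 5 Conclusion

For sparse priors, near-global inference in LDA is possible in polynomial time for every topic matrix, provided that the document comes from the model. The guarantee covers the MAP objective, the variational objective and the predictive probability. It needs only mild randomness in the mixture weights.

Three questions remain open. We do not know whether $B$ can be made polylogarithmic for $\alpha=1/K$. When $K\alpha$ is a power of $n$, our bound is far from the natural target of $K\alpha$ times logarithmic factors. Finally, CPE is designed for its analysis, and it would be valuable to find a practical algorithm with the same guarantee.
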